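# Learning from Exploding Gradients: From Finite Variance to the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradients of a recurrent network and the iterates of constant-step SGD on least squares both obey a random affine recursion. The recursion is stable while its top Lyapunov exponent is negative, but its stationary law can lose its variance, and then its mean, before stability is lost. Existing guarantees for averaging its output stop once the mean is infinite. This paper treats the whole stable range, under an absolute continuity condition and one nondegeneracy condition. We expand the clipped mean, to any order, in complex powers of the clipping threshold, and show that the constant term is the true gradient (for SGD, the minimizer). This gives a necessary and sufficient spectral condition for clipping to be asymptotically unbiased. It also gives an estimator that works when clipping fails. A linear program combines $O(\log\log N)$ clipped averages of one trajectory of length $N$ and attains mean squared error $O(N^{-1+\delta})$ for any fixed $\delta>0$, whatever the tail index. With a positive Lyapunov exponent, consistent estimation is impossible in general.

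## 1 Introduction

Gradient clipping was introduced to handle exploding gradients in recurrent networks [18]. Similar explosions occur in differentiable simulators and unrolled optimization, and have prompted calls to replace backpropagated gradients by other estimators [15, 17]. They come from the recursion
$$
J_t=A_tJ_{t-1}+B_t,\qquad G_t=\langle C(z_t),J_t\rangle .\tag{1}
$$
In a recurrent system, $z_t$ is the state, $A_t$ is the one-step Jacobian, and $J_t\in\mathbb R^d$ is the derivative of the hidden state with respect to a parameter. The output $G_t$ is the gradient computed by real-time recurrent learning or untruncated backpropagation through time. The target $g$ is the derivative of the stationary loss. In constant-step SGD on least squares, $J_t$ is the iterate, $G_t$ is one of its coordinates, and $g$ is that coordinate of the minimizer.

Classical analyses make (1) contract in a strong sense. For recurrent networks, they assume uniform contraction [14, 16] or geometric decay of the expected norms of the backpropagated terms [1]. For SGD, iterate averaging has mean squared error $O(1/N)$ at step sizes small enough for mean-square stability [2, 13]. All these conditions give $G_t$ a bounded first moment.

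Stability itself needs only a negative top Lyapunov exponent. The stationary law then typically has power-law tails [6, 12], with an index $\alpha_*$ that can be arbitrarily small. This has been studied for SGD in [8, 10], and heavy-tailed sensitivities of dynamical systems were observed in [4]. For i.i.d. coefficients, stable limit theorems [5, 8] show that the plain average has error of order $N^{-(1-1/\alpha_*)}$ when $1<\alpha_*<2$ and is inconsistent when $\alpha_*\le1$.

General results on clipping do not close this gap. They usually assume a moment of order greater than one, as in the recent study of averaged SGD in [21]. He [9] allows an infinite mean, but assumes that the truncated mean of the noise tends to zero and that its tails are nearly symmetric. In (1) these properties are decided by the dynamics, and it is not even clear that the stationary law of $G_t$ determines $g$. The following question has remained open:

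*When the output of a stable recursion has infinite mean, can $g$ still be recovered by averaging, and does clipping recover it?*

We answer both parts under Assumptions 1 and 2 below. The answer for clipping depends on *resonances*. These are the complex degrees $s$ at which backpropagation preserves, on average, an odd function homogeneous of degree $s$. Table 1 summarizes the results.

**Table 1: Error after $N$ Steps in Different Tail Regimes**

| | $\alpha_*>2$ | $1<\alpha_*<2$ | $0<\alpha_*\le 1$ |
|---|---|---|---|
| plain average [5, 8] | $N^{-1/2}$ | $N^{-(1-1/\alpha_*)}$ | inconsistent |
| clipped average, slowly growing threshold | consistent | consistent | consistent for all $B,C$ iff no resonance has $\operatorname{Re}s\le1$ |
| Algorithm 1 | $N^{-1/2+\delta}$ | $N^{-1/2+\delta}$ | $N^{-1/2+\delta}$ |

The paper makes two contributions.

- We identify $g$ as the constant term in an expansion of the clipped mean, and determine exactly when clipping is asymptotically unbiased.
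- We estimate $g$ at a nearly parametric rate with no symmetry assumption and no knowledge of the tails. The assumptions hold for stable noisy tanh networks with dense weights and for stable SGD with Gaussian features, outside a discrete set of gains or step sizes.

Several tools come from earlier work. We balance bias against variance through the threshold as in [9]. Comparing an affine recursion with its linear part is Goldie's method [6]. Fractional moments of a scalar recursion were continued analytically in [3], and transfer operators on homogeneous functions appear in [7, 12]. Our estimator is a form of Shanks extrapolation [19], analyzed by the adaptive filtering argument of Juditsky and Nemirovski [11].

Section 2 gives the assumptions, Section 3 analyzes the bias of clipping, and Section 4 presents the estimator and its applications. Section 5 contains the proofs.

## 2 Notation and Assumptions

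We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, and $\mathbb S$ for the unit sphere of $\mathbb R^d$. For complex $s$ with $\sigma=\operatorname{Re}s>0$, let $\varphi_s(y)=\operatorname{sgn}(y)|y|^s$. Hard and soft clipping at level $\tau$ are
$$
\operatorname{clip}_\tau(y)=\max\{-\tau,\min\{y,\tau\}\},\qquad \psi_\tau(y)=\tau\arctan(y/\tau).
$$
Constants hidden in $O(\cdot)$ and $\lesssim$ may depend on the system and on fixed parameters, but not on $N$ or $\tau$.

The state $z_t$ lies in a standard Borel space. Given the past, $(z_t,A_t,B_t)$ is drawn from a fixed kernel that depends only on $z_{t-1}$. The function $C$ is bounded and measurable, and $\Pi_n=A_n\cdots A_1$. We write $P$ for the transition kernel of $z_t$ and $\mathbb E_z$ for expectation given $z_0=z$.

**Assumption 1.**

(a) For every $p>0$, $\sup_z\mathbb E_z(\|A_1\|+|B_1|)^p<\infty$. There is a law $\pi$ with $\sup_z\|P^n(z,\cdot)-\pi\|_{TV}\to0$.

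(b) The Lyapunov exponent $\chi=\lim_n n^{-1}\mathbb E_\pi\log\|\Pi_n\|$ is negative.

(c) For some $m$, the laws of $(z_m,\Pi_m)$ given $z_0=z$ are absolutely continuous with respect to $\pi\otimes\mathrm{Leb}$. As $z$ varies, they form a totally bounded set in total variation.

**Remark 1.** Part (a) concerns a single step and places no moment condition on the stationary law of $J_t$. Part (b) says that the system is below the edge of chaos. Part (c) asks for continuous noise that eventually reaches every entry of the Jacobian product.

The first lemma controls the variance of clipped averages. Both lemmas of this section are proved in Section 5.1.

**Lemma 1.** *Under Assumption 1(a,b), there are $\alpha,\rho\in(0,1)$ with $\sup_z\mathbb E_z\|\Pi_n\|^\alpha\lesssim\rho^n$. Recursion (1) has a stationary solution $(z,J,G)$ with $\mathbb E|J|^\alpha<\infty$. For any fixed $(z_0,J_0)$, any $\tau\ge1$, and any $1$-Lipschitz $\psi$ with $|\psi|\le2\tau$,*
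$$
\mathbb E\Big|\frac1N\sum_{t=1}^N\psi(G_t)-\mathbb E\psi(G)\Big|^2\lesssim\frac{\tau^2}{N}.\tag{2}
$$

We fix this $\alpha$. Let $\mathcal B$ be the Banach space of complex functions $f(z,\lambda)$ that are continuous in $\lambda\in\mathbb S$, with norm $\int\sup_\lambda|f|\,d\pi$. Let $\mathcal B_-$ be the subspace of functions odd in $\lambda$. Put $f^{[s]}(z,v)=|v|^sf(z,v/|v|)$, with value $0$ at $v=0$. For the stationary chain and integers $i\ge0$, define
$$
(Q_{s,i}f)(z_1,\lambda)=\mathbb E\big[\langle\lambda,B_1\rangle^i f^{[s]}(z_0,A_1^T\lambda)\,\big|\,z_1\big],\qquad Q_s=Q_{s,0}.
$$
These operators satisfy $\|Q_{s,i}\|\le\sup_z\mathbb E_z|B_1|^i\|A_1\|^\sigma$ and are analytic on $\sigma>0$. The operator $Q_s$ describes one step of backpropagation and commutes with $\lambda\mapsto-\lambda$.

**Lemma 2.** *Under Assumption 1, $Q_s^m$ is compact and $(I-Q_s)^{-1}$ is meromorphic on $\sigma>0$. In each strip $0<\sigma\le\sigma_1$, the inverse has finitely many poles and is bounded for large $|\operatorname{Im}s|$.*

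**Definition 1.** A number $s$ with $\sigma>0$ is a *resonance* if $Q_sf=f$ for some nonzero $f\in\mathcal B_-$.

**Assumption 2.** The number $1$ is not a resonance.

**Remark 2.** For scalar i.i.d. coefficients and no state, the resonances are the roots of $\mathbb E\varphi_s(A_1)=1$, so Assumption 2 reads $\mathbb EA_1\ne1$. In general, it holds whenever $\sup_z\mathbb E_z\|\Pi_n\|<1$ for some $n$. Theorems 4 and 5 show that it also holds generically beyond that range.

The functions $\langle\lambda,j(z)\rangle$ form a closed $Q_1$-invariant subspace of $\mathcal B_-$. By Lemma 2, Assumption 2 and the Fredholm alternative, there is a unique $j\in L^1(\pi;\mathbb R^d)$ with
$$
j(z_1)=\mathbb E[A_1j(z_0)+B_1\mid z_1].\tag{3}
$$

**Definition 2.** The *target* of (1) is $g=\int\langle C,j\rangle\,d\pi$.

If $\mathbb E|J|<\infty$, then $j=\mathbb E[J\mid z]$ and $g=\mathbb EG$. Section 4 shows that $g$ is the true gradient, or a coordinate of the minimizer, whether or not this mean exists.

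## 3 Bias of Clipping for Exploding Gradients

We first describe how the clipped mean depends on the threshold. The results of this section are proved in Section 5.2.

**Theorem 1 (expansion).** *Let Assumptions 1 and 2 hold. For every $K>0$, there are a finite set $\mathcal S\subset\mathbb C\setminus\{1\}$ and polynomials $p_s$ such that, for $\tau\ge1$,*
$$
\mathbb E\psi_\tau(G)=g+\sum_{s\in\mathcal S}\tau^{1-s}p_s(\log\tau)+O(\tau^{-K}).\tag{4}
$$
*Every $s\in\mathcal S$ with $\operatorname{Re}s<1+\alpha$ is a resonance.*

In particular, the law of $G$ determines $g$. The next theorem says when ordinary clipping finds it.

**Theorem 2 (criterion).** *Let Assumptions 1 and 2 hold.*

(i) *If no resonance has $\operatorname{Re}s\le1$, then $\mathbb E\operatorname{clip}_\tau(G)=g+O(\tau^{-\beta})$ for some $\beta>0$. One may take any $\beta\in(0,\alpha)$ such that no resonance has $\operatorname{Re}s\le1+\beta$.*

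(ii) *Suppose a resonance $s_0$ has $\operatorname{Re}s_0\le1$. Keeping the process $(z_t,A_t)$, one can choose bounded $B_t$ and $C$ so that $\mathbb E\operatorname{clip}_\tau(G)$ has no finite limit as $\tau\to\infty$. If $\operatorname{Re}s_0<1$, it is unbounded.*

Both cases occur in smooth systems. Let $f$ be a nonconstant trigonometric polynomial on $\mathbb R/\mathbb Z$, and let $\omega_t,\omega_t'$ be independent and uniform. Consider
$$
x_t=\omega_t+\theta+f(x_{t-1}+\omega'_t)\pmod 1
$$
with loss $f(x_t)$. Here $z_t=x_t$, $A_t=f'(x_{t-1}+\omega_t')$, $B_t=1$ and $C=f'$. The stationary law is uniform for every $\theta$, so the true gradient is zero.

**Proposition 1.** *In both cases below, Assumptions 1 and 2 hold, $g=0$, and $\mathbb E|G|=\infty$.*

(i) *If $f'(x)=a\cos2\pi x$ with $\pi/2\le a<2$, then $\mathbb E\operatorname{clip}_\tau(G)\to0$.*

(ii) *There is an $f$ for which $\sup_\tau|\mathbb E\operatorname{clip}_\tau(G)|=\infty$.*

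## 4 Complexity of Filtered Clipping

### 4.1 Estimation from One Trajectory

On a geometric grid of thresholds, the unwanted terms in (4) satisfy a linear recurrence. A short linear filter therefore removes them. Since the exponents are unknown, Algorithm 1 chooses the filter from the data.

> **Algorithm 1: Filtered clipping**
>
> **Input:** $G_1,\dots,G_N$ with $N\ge16$, and $\delta\in(0,1)$.
>
> 1. Set $\tau=N^{\delta/4}$, $r=\lceil\log\log N\rceil$, $R=\log N$, and $\tau_i=\tau e^{i/r}$.
> 2. Compute $Y_i=N^{-1}\sum_{t=1}^N\psi_{\tau_i}(G_t)$ for $0\le i\le2r$.
> 3. Find a minimizer $(\hat c,\hat g)$ of the linear program
> $$\min_{c\in\mathbb R^{r+1},\,v\in\mathbb R}\ \max_{0\le i\le r}\Big|\sum_{k=0}^rc_kY_{i+k}-v\Big|\quad\text{subject to}\quad\sum_kc_k=1,\quad\|c\|_1\le R .$$
>
> **Output:** $\hat g$.

The algorithm stores only $2r+1$ running sums. Vector outputs are handled coordinate by coordinate. The next two results are proved in Section 5.3.

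**Theorem 3.** *Let Assumptions 1 and 2 hold. For every fixed initial condition and every $\delta\in(0,1)$, Algorithm 1 satisfies $\mathbb E|\hat g-g|^2=O(N^{-1+\delta})$.*

The rate is nearly the best possible, and the stability condition cannot be dropped.

**Proposition 2.** *Let $d=1$, $C=1$ and $J_0=0$. Let $A_t\sim\mathcal N(0,a^2)$ and $B_t\sim\mathcal N(g,1)$ be independent, with $a>0$. Then Assumptions 1(a,c) and 2 hold, and the target is $g$. For estimators based on $G_1,\dots,G_N$:*

(i) *the mean squared error is at least $1/(16N)$ for some $g\in\{0,N^{-1/2}\}$;*

(ii) *if $\chi>0$, no estimator is consistent at both $g=0$ and $g=1$.*

**Remark 3.** The constant in Theorem 3 is not explicit, and it may be large near the edge of chaos or when a resonance is close to $1$. Our results concern what can be learned from the values $G_t$. Likelihood-ratio estimators, finite differences and shortened horizons use additional access to the system.

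### 4.2 Recurrent Networks

Let the data $w_t$ follow a finite, irreducible, aperiodic Markov chain. Let $x_t=F_\theta(x_{t-1},w_t,\xi_t)$ with i.i.d. noise $\xi_t$, where $x_t$ lies in a closed cube or a flat torus. Assume that $F$ is $C^1$ in $(\theta,x)$ with bounded derivatives. Put $z_t=(x_t,w_t)$, and let $L(\theta)$ be the stationary mean of a loss $\ell(z)$ that is $C^1$ in $x$.

For each scalar parameter, differentiation gives (1) with $A_t=\partial_xF$, $B_t=\partial_\theta F$, $C=\nabla_x\ell$ and $J_0=0$. The remaining results are proved in Section 5.4.

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold at $\theta$, and that $V-PV=\ell-L(\theta)$ has a solution that is $C^1$ in $x$. Then $\partial_\theta L=g$.*

Now consider the network
$$
x_t=\tanh(Wx_{t-1}+u(w_t)+\xi_t),\qquad\theta=(W,u),\tag{5}
$$
with nondegenerate Gaussian noise. Call $W$ *dense* if it is invertible and neither $W$ nor $W^{-1}$ has a zero entry. Almost every matrix is dense. Call $\theta$ *regular* if $W$ is dense, $\chi<0$, and Assumption 2 holds.

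**Theorem 4 (recurrent networks).**

(i) *If $W$ is dense, then (5) satisfies Assumption 1(a,c). With weights $\gamma W$, it satisfies Assumption 2 for every gain $\gamma>0$ outside a discrete set.*

(ii) *The regular parameters form an open set. Uniformly on its compact subsets, Algorithm 1 estimates $\nabla L(\theta)$ with mean squared error $O(N^{-1+\delta})$.*

(iii) *Let $\Theta$ be a compact convex set of regular parameters, and let $L_1>0$ be a Lipschitz constant of $\nabla L$ on $\Theta$. For any $\delta'>0$, projected gradient descent with these estimates uses $O(\epsilon^{-4-\delta'})$ time steps of (5) and returns $\hat\theta$ with*
$$
L_1^2\,\mathbb E\big|\hat\theta-\operatorname{Proj}_\Theta\big(\hat\theta-\nabla L(\hat\theta)/L_1\big)\big|^2\le\epsilon^2 .
$$

**Remark 4.** Part (iii) matches the usual $O(\epsilon^{-4})$ bound for bounded-variance gradients, up to an arbitrarily small loss in the exponent.

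### 4.3 SGD with Large Step Sizes

Let $(a,y)$ have moments of all orders, and let the feature vector $a$ have a density. No linear model for $y$ is assumed. SGD on $\frac12\mathbb E(\langle a,x\rangle-y)^2$, with step size $\eta$ and fresh batches of size $b$, is recursion (1) with no state and
$$
A_t=I-\frac\eta b\sum_{i=1}^ba_{t,i}a_{t,i}^T,\qquad B_t=\frac\eta b\sum_{i=1}^by_{t,i}a_{t,i}.
$$

**Theorem 5 (iterate averaging).** *If $\chi<0$ and Assumption 2 holds, then Algorithm 1 applied to the iterates has expected excess risk $O(N^{-1+\delta})$. Assumption 2 always holds if $d=1$. For centered Gaussian features in any dimension, it holds for all $\eta>0$ outside a discrete set.*

## 5 Proof of the Main Results

We use two standard facts about operators on a Banach space.

- *Fredholm alternative.* If a power of $Q$ is compact, then $I-Q$ has closed range, and it is injective if and only if it is surjective.
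- *Analytic Fredholm theorem* [20]. Let $T_s$ be an analytic family of compact operators on a connected open set. If $I-T_s$ is invertible at one point, then it is invertible off a discrete set, and its inverse is meromorphic.

### 5.1 Proofs for Section 2

**Proof of Lemma 1.** By Assumption 1(b) and monotone convergence, there are $n_0$ and $\Lambda$ such that $U_1=\max\{\log\|\Pi_{n_0}\|,-\Lambda\}$ has negative stationary mean. Define $U_i$ in the same way from the $i$th block of $n_0$ steps. The function $z\mapsto\mathbb E_zU_1$ is bounded. Uniform ergodicity therefore gives a $k$ for which $U=U_1+\dots+U_k$ satisfies $\sup_z\mathbb E_zU<0$.

Since $U$ is bounded below and $\sup_z\mathbb E_ze^U<\infty$, for small $\alpha>0$ we have
$$
\sup_z\mathbb E_z\|\Pi_{kn_0}\|^\alpha\le\sup_z\mathbb E_ze^{\alpha U}\le1+\alpha\sup_z\mathbb E_zU+O(\alpha^2)<1 .
$$
Submultiplicativity and the Markov property give geometric decay. By subadditivity of $|\cdot|^\alpha$, the stationary series $\sum_{n\ge0}A_0\cdots A_{-n+1}B_{-n}$ converges and has a finite moment of order $\alpha$. From any starting point, the same argument gives $\mathbb E|J_t|^\alpha\lesssim1+|J_0|^\alpha$.

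For (2), let $k=\lfloor n/2\rfloor$, and let $G_n'$ be the output obtained by resetting $J_k$ to zero. Then $\mathbb E|G_n-G_n'|^\alpha\lesssim\rho^{n-k}(1+|J_0|^\alpha)$, and the analogous bound holds in stationarity. Also, $|\psi(y)-\psi(y')|\le4\tau|y-y'|^\alpha$. The law of $G_n'$ depends only on that of $z_k$, which converges to $\pi$ geometrically by uniform ergodicity. Hence, for some $\rho_1<1$,
$$
\big|\mathbb E[\psi(G_n)\mid z_0,J_0]-\mathbb E\psi(G)\big|\lesssim\tau\rho_1^n(1+|J_0|^\alpha).
$$
Expand the square in (2) and condition at the earlier of the two times. The $(t,t')$ term is $O(\tau^2\rho_1^{|t-t'|}/N^2)$, and summing proves (2). ∎

**Proof of Lemma 2.** Let $p(z,z',M)$ be the density in Assumption 1(c). By the Markov property, $T_s=Q_s^m$ is given by
$$
(T_sf)(z',\lambda)=\iint p(z,z',M)f^{[s]}(z,M^T\lambda)\,\pi(dz)\,dM .
$$
For $0<\sigma\le\sigma_1$, any operator of this form has norm at most
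$$
\sup_z\iint|p(z,z',M)|\,(1+\|M\|^{\sigma_1})\,\pi(dz')\,dM.\tag{6}
$$
By Assumption 1(a,c), the functions $p(z,\cdot,\cdot)$ are totally bounded in this weighted $L^1$ space. Choose a finite net and partition the values of $z$ by the nearest net point. This approximates $p$, in the norm (6), by finite sums of products $\mathbf 1_E(z)h(z')k(M)$. Here $h\in L^1(\pi)$, and $k$ is smooth with compact support in $GL_d(\mathbb R)$.

Consider one such product and put $\bar f=\int_Ef(z,\cdot)\,\pi(dz)$. The image of $k(M)\,dM$ under $M\mapsto M^T\lambda$ has density
$$
q(\lambda,v)=\int_{\lambda^TM'=0}k(\lambda v^T+M')\,dM' .
$$
This density is smooth and vanishes for $v$ outside a fixed annulus. In polar coordinates, the operator maps $f$ to
$$
h(z')\int_{\mathbb S}q_s(\lambda,e)\bar f(e)\,de,\qquad q_s(\lambda,e)=\int_0^\infty q(\lambda,te)\,t^{s+d-1}dt .
$$
The kernel $q_s$ is continuous, so this operator is a norm limit of finite-rank operators. Integration by parts gives $\sup|q_s|=O(1/|\operatorname{Im}s|)$. It follows that $T_s$ is a norm limit of finite-rank operators, and that $\|T_s\|\to0$ as $|\operatorname{Im}s|\to\infty$, uniformly in the strip.

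Now apply the analytic Fredholm theorem and the identity
$$
(I-Q_s)^{-1}=(I+Q_s+\dots+Q_s^{m-1})(I-T_s)^{-1}.
$$
For $\sigma\le\alpha$, Lemma 1 and Jensen's inequality give $\|Q_s^n\|\to0$, so there are no poles. The poles in the strip thus lie in a compact subset of $\{\sigma>0\}$ and are finite in number. ∎

### 5.2 Proofs for Section 3

Both theorems rest on a continuation of the signed fractional moments of $G$.

**Lemma 3.** *Let Assumptions 1 and 2 hold. The function $\Phi(s)=\mathbb E\varphi_s(G)$, defined for $0<\sigma<\alpha$, extends meromorphically to $\sigma>0$. In each closed vertical strip of this half-plane, it has finitely many poles and grows at most polynomially as $|\operatorname{Im}s|\to\infty$. Its poles with $\sigma<1+\alpha$ are resonances, and $\Phi(1)=g$.*

*Proof.* We work with the stationary solution. For $0<\sigma<\alpha$, define the analytic $\mathcal B$-valued function
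$$
M_s(z,\lambda)=\mathbb E[\langle\lambda,J\rangle_+^s\mid z].
$$
Put $y=\langle\lambda,A_1J_0\rangle$ and $v=\langle\lambda,B_1\rangle$, so that $\langle\lambda,J_1\rangle=y+v$. Given $z_0$, the vector $J_0$ is independent of $(z_1,A_1,B_1)$. Thus
$$
\mathbb E[v^iy_+^s\mid z_1]=Q_{s,i}M_s\qquad(0<\sigma<\alpha).\tag{7}
$$

For an integer $k\ge1$ and $s$ in the strip $S_k=\{k-1<\sigma<k+\alpha\}$, set
$$
r_{k,s}=(y+v)_+^s-\sum_{i=0}^{k-1}\binom si v^iy_+^{s-i}.
$$
Bound the terms separately when $|y|\le2|v|$, and use Taylor's theorem otherwise. This gives
$$
|r_{k,s}|\lesssim(1+|s|)^k\big(|v|^\sigma+|v|^k|y|^{(\sigma-k)_+}\big).\tag{8}
$$
Since $(\sigma-k)_+<\alpha$, the supremum of (8) over $\lambda$ is integrable, locally uniformly in $s$. Hence $R_{k,s}=\mathbb E[r_{k,s}\mid z_1]$ is an analytic $\mathcal B$-valued function on $S_k$, with polynomial growth.

Define meromorphic functions on $S_k$ recursively by
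$$
M_s^{(k)}=(I-Q_s)^{-1}\Big[\sum_{i=1}^{k-1}\binom siQ_{s-i,i}M^{(k-i)}_{s-i}+R_{k,s}\Big].\tag{9}
$$
Stationarity and (7) give $M^{(1)}_s=M_s$ for $\sigma<\alpha$. On the overlap $k<\sigma<k+\alpha$, equation (7) gives
$$
R_{k,s}=\binom skQ_{s-k,k}M_{s-k}+R_{k+1,s}.
$$
Induction on $k$ now shows that $M^{(k+1)}_s=M^{(k)}_s$ on that overlap. These functions therefore continue $M_s$ to all of $\sigma>0$. Lemma 2 and (9) give finitely many poles and polynomial growth in closed strips.

Let $O_s(z,\lambda)=M_s(z,\lambda)-M_s(z,-\lambda)$. The required continuation is
$$
\Phi(s)=\int O_s^{[s]}(z,C(z))\,\pi(dz).
$$
On $S_1$, the odd part of (9) reads
$$
(I-Q_s)O_s=H_s,\qquad H_s=\mathbb E[\varphi_s(y+v)-\varphi_s(y)\mid z_1].\tag{10}
$$
Away from resonances, $I-Q_s$ is invertible on $\mathcal B_-$, so $O_s$ is analytic there.

At $s=1$, the term $y$ cancels exactly, and $H_1=\mathbb E[\langle\lambda,B_1\rangle\mid z_1]$. By (3), the function $\langle\lambda,j(z)\rangle$ solves (10). Assumption 2 makes the solution unique, so $\Phi(1)=g$. ∎

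**Proof of Theorem 1.** For $0<\sigma<1$, integration by parts gives
$$
h(s):=\int_0^\infty\arctan(y)\,y^{-s-1}dy=\frac{\pi}{2s\cos(\pi s/2)} .
$$
By Mellin inversion and Fubini's theorem,
$$
\mathbb E\psi_\tau(G)=\frac1{2\pi \mathrm i}\int_{\sigma=\alpha/2}h(s)\Phi(s)\tau^{1-s}ds .
$$
The function $h$ decays exponentially in $|\operatorname{Im}s|$. By Lemma 3, we may move the contour to a pole-free line $\sigma=\sigma_1>K+1$, where the integral is $O(\tau^{-K})$.

Each pole crossed contributes minus its residue. At $s=1$, the function $h$ has residue $-1$, so the contribution is $\Phi(1)=g$. Any other pole $s$ contributes $\tau^{1-s}$ times a polynomial in $\log\tau$ of degree less than the order of the pole. The other poles of $h$ in $\sigma>0$ are $3,5,\dots$, so the last claim follows from Lemma 3. ∎

**Proof of Theorem 2.** Direct integration gives
$$
\int_0^\infty\mathbb E\operatorname{clip}_\tau(G)\,\tau^{s-2}d\tau=\frac{\Phi(s)}{s(1-s)}\qquad(0<\sigma<\alpha).\tag{11}
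$$

(i) A suitable $\beta$ exists by Lemma 2. By (8) and (10), $\Phi(s)=O(|s|)$ for $\alpha/2\le\sigma\le1+\beta$. On the line $\sigma=1+\beta$ we need a better bound. Put $Y=|y|+|v|$ and $\nu=1+\beta-\alpha\in(0,1)$. Then
$$
|\varphi_s(y+v)-\varphi_s(y)|\le\min\{|s||v|Y^\beta,\,2Y^{1+\beta}\}\le2|s|^\nu|v|^\nu Y^\alpha .
$$
So $\Phi(s)=O(|s|^\nu)$ on this line, and the right side of (11) is integrable along it. Invert (11) and move the contour to this line. The only pole crossed is $s=1$, which contributes $g$. The remaining integral is $O(\tau^{-\beta})$.

(ii) Consider $B_t=\zeta_t\mathbf 1_E(z_t)b$, where $E$ is measurable, $b\in\mathbb R^d$, and the $\zeta_t$ are Bernoulli$(\varepsilon)$ variables independent of each other and of $(z_t,A_t)$. We claim that $O_s$ has a pole at $s_0$ for some choice of $(E,b,\varepsilon)$.

Suppose not. By (10), $H_{s_0}$ then always belongs to the closed subspace $\mathcal R=(I-Q_{s_0})\mathcal B_-$. As $\varepsilon\to0$, we have $\mathbb E|J|^\alpha=O(\varepsilon)$. Since $\operatorname{Re}s_0\le1$, the function $\varphi_{s_0}$ is globally Hölder continuous. Dominated convergence gives
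$$
\varepsilon^{-1}H_{s_0}\to\mathbf 1_E(z)\varphi_{s_0}(\langle\lambda,b\rangle)\quad\text{in }\mathcal B .
$$
These limits therefore lie in $\mathcal R$.

Let $\mathrm{He}_n$ be the probabilists' Hermite polynomial of odd degree $n$, and let $u\in\mathbb S$. Multiply the limit by $\mathrm{He}_n(\langle u,b\rangle)$ and integrate over a standard Gaussian $b$. We obtain
$$
\mu_n\mathbf 1_E(z)\langle\lambda,u\rangle^n\in\mathcal R,\qquad\mu_n=\mathbb E[\varphi_{s_0}(\xi)\mathrm{He}_n(\xi)],\quad\xi\sim\mathcal N(0,1).
$$
The identity $\xi\varphi_s'(\xi)=s\varphi_s(\xi)$ and Gaussian integration by parts give $\mu_{n+2}=(s_0-n)\mu_n$. Also, $\mu_1=\mathbb E|\xi|^{s_0+1}\ne0$, since the Gamma function has no zeros. As $s_0\ne1$ and $\operatorname{Re}s_0\le1$, no $\mu_n$ vanishes.

The functions $\mathbf 1_E(z)\langle\lambda,u\rangle^n$ with $n$ odd span a dense subspace of $\mathcal B_-$. Thus $\mathcal R=\mathcal B_-$. This contradicts the Fredholm alternative, because $s_0$ is a resonance. The claim follows.

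Let $f\ne0$ be the leading Laurent coefficient of $O_s$ at $s_0$. Choose $\lambda_0\in\mathbb S$ and a set $E'$ with $\int_{E'}f(z,\lambda_0)\,d\pi\ne0$. With $C=\mathbf 1_{E'}\lambda_0$, the function $\Phi$ has a pole at $s_0$.

If $\mathbb E\operatorname{clip}_\tau(G)$ is bounded, then the left side of (11) is analytic on $0<\sigma<1$. This excludes $\operatorname{Re}s_0<1$. If it has a finite limit $g'$, then the left side equals $g'/(1-s)+o(1/(1-\sigma))$ as $\sigma\uparrow1$. This also excludes a pole $s_0\ne1$ on the line $\sigma=1$. ∎

**Proof of Proposition 1.** The pairs $(x_{t-1}+\omega_t',x_t)$ are i.i.d. uniform on the two-dimensional torus, and $A_t$ has a density. So Assumption 1(a,c) holds with $m=1$, and $\chi=\int\log|f'|$. The resonances are the roots of $\kappa(s)=1$, where $\kappa(s)=\int\varphi_s(f')$. Since $\kappa(1)=0$, Assumption 2 holds, $j=1$, and $g=0$.

(i) Here $\chi=\log(a/2)<0$ and $\kappa\equiv0$, so Theorem 2(i) applies. If $\mathbb E|J|$ were finite, the symmetry of $A_1$ would give
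$$
\mathbb E|J|=\mathbb E|1+A_1J_0|=\mathbb E\max\{1,|A_1J_0|\}>(2a/\pi)\,\mathbb E|J|,
$$
a contradiction. Since $J_t$ is independent of $x_t$, we get $\mathbb E|G|=\infty$.

(ii) Take the step function with values $20$, $-600$ and $0$ on intervals of lengths $0.3$, $0.01$ and $0.69$. It has mean zero, and $0.3\sqrt{20}-0.01\sqrt{600}>1$. Let $f'$ be a mean-zero trigonometric polynomial sufficiently close to it in $L^1$. Then $\kappa(1/2)>1$. Also $\chi<0$, because $\chi\le\int\log(|f'|+\varepsilon)$, and for small $\varepsilon$ this integral is negative at the step function and is continuous in $L^1$.

Hence $\kappa(s_0)=1$ for some real $s_0\in(1/2,1)$. By (10) and independence,
$$
\Phi(s)=\frac{\kappa(s)}{1-\kappa(s)}\,\mathbb E[\varphi_s(A_1J_0+1)-\varphi_s(A_1J_0)] .
$$
The expectation is positive at $s_0$, since $\varphi_{s_0}$ is strictly increasing. So $s_0$ is a pole. By (11), the clipped mean is unbounded, which also forces $\mathbb E|G|=\infty$. ∎

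### 5.3 Proofs for Section 4.1

**Proof of Theorem 3.** Apply Theorem 1 with $K=2/\delta$. List the exponents as $s_1,\dots,s_{r_0}$, repeating each $s$ exactly $1+\deg p_s$ times. Put $\omega_l=e^{(1-s_l)/r}$ and define $c^*$ by
$$
\sum_kc_k^*\omega^k=\prod_{l=1}^{r_0}\frac{\omega-\omega_l}{1-\omega_l}.
$$
For large $N$, we have $r\ge r_0$, $|\omega_l|\le2$ and $|1-\omega_l|\ge|1-s_l|/(2r)$. Hence $\sum_kc_k^*=1$ and $\|c^*\|_1=O(r^{r_0})$, which is at most $R$ for large $N$.

This filter annihilates each sequence $i\mapsto\tau_i^{1-s}p_s(\log\tau_i)$. Therefore
$$
\sum_kc_k^*\,\mathbb E\psi_{\tau_{i+k}}(G)=g+O(R\tau^{-K})\qquad(0\le i\le r).
$$
Replacing $c^*$ by its real part preserves this identity and both constraints. So $(c^*,g)$ is feasible in Algorithm 1. By (2), its objective value $e_*$ satisfies
$$
\mathbb Ee_*^2\lesssim R^2\big(r\tau^2/N+\tau^{-2K}\big).
$$

The objective value of $(\hat c,\hat g)$ is at most $e_*$. Consider $Z=\sum_{i,k}c_i^*\hat c_kY_{i+k}$. Summing first over $k$ gives $|Z-\hat g|\le Re_*$. Summing first over $i$ gives $|Z-g|\le Re_*$. Thus
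$$
\mathbb E|\hat g-g|^2\le4R^2\,\mathbb Ee_*^2\lesssim R^4r\,N^{-1+\delta/2}=O(N^{-1+\delta}).\qquad∎
$$

**Proof of Proposition 2.** The assumptions hold with $m=1$ and $\mathbb EA_1=0$, and (3) gives $j=g$. Given the past outputs, $J_t\sim\mathcal N(g,v_t^2)$ with $v_t^2=1+a^2J_{t-1}^2\ge1$. Write $\mathbb P_g$ for the law of the trajectory.

(i) Over $N$ steps, the relative entropy between the two hypotheses is at most $1/2$. Their total variation distance is therefore at most $1/2$. Le Cam's two-point bound gives risk at least $\frac1{4N}\cdot\frac14$.

(ii) We have $J_t=\Pi_t\sum_{k\le t}B_k/\Pi_k$. If $\chi>0$, the series converges almost surely. Given all the $A_t$, its sum is a nondegenerate Gaussian and so is nonzero. Hence $v_t$ grows exponentially.

Under $\mathbb P_0$, the log-likelihood ratio of $\mathbb P_1$ is $\sum_t(\zeta_t/v_t-1/(2v_t^2))$, where the $\zeta_t=J_t/v_t$ are i.i.d. standard Gaussian. This series converges almost surely. The likelihood ratio thus has a positive limit, and $\mathbb P_0\ll\mathbb P_1$. An estimator that converges in probability to $1$ under $\mathbb P_1$ then also converges to $1$ under $\mathbb P_0$. ∎

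### 5.4 Proofs for Sections 4.2 and 4.3

**Proof of Proposition 3.** Let $\pi_{\theta'}$ be a stationary law at $\theta'$. The equation for $V$ gives
$$
L(\theta')-L(\theta)=\int(P_{\theta'}-P_\theta)V\,d\pi_{\theta'} .
$$
After division by $\theta'-\theta$, the integrand converges uniformly to the continuous function $\mathbb E_z\langle\nabla_xV(z_1),B_1\rangle$. Every weak limit point of $\pi_{\theta'}$ is stationary at $\theta$, so $\pi_{\theta'}\to\pi$ by compactness and uniqueness. Thus $\partial_\theta L=\mathbb E\langle\nabla_xV(z_1),B_1\rangle$.

Now pair (3) with $\nabla_xV(z_1)$ and use $\nabla_xPV(z)=\mathbb E_z[A_1^T\nabla_xV(z_1)]$. This gives
$$
\mathbb E\langle\nabla_xV(z_1),B_1\rangle=\int\langle\nabla_x(V-PV),j\rangle\,d\pi=g.\qquad∎
$$

The next lemma verifies Assumption 1(c) in both applications.

**Lemma 4.** *Let $D(v)$ be a matrix of real polynomials with $D(0)=I$, and let $\mathcal D$ be its set of invertible values at complex $v$. Let $W\in GL_d(\mathbb R)$. Suppose that the only Zariski closed subgroup of $GL_d(\mathbb C)$ containing $\mathcal D$ and normalized by $W$ is the whole group. Then, for all large $n$, the real map $(v_1,\dots,v_n)\mapsto D(v_n)W\cdots D(v_1)W$ is a submersion almost everywhere. In particular, it maps absolutely continuous laws to absolutely continuous laws.*

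*Proof.* Let $\mathcal V_n$ be the Zariski closure of $(\mathcal DW)^nW^{-n}$ in $GL_d(\mathbb C)$. These sets are irreducible and increasing, so they equal a fixed $\mathcal V$ for large $n$.

We have $W\mathcal V_nW^{-1}\subseteq\mathcal V_{n+1}$, so $W\mathcal VW^{-1}=\mathcal V$ by comparing dimensions. Also, $\mathcal V_nW^n\mathcal V_nW^{-n}\subseteq\mathcal V_{2n}$, so $\mathcal V$ is closed under products. A closed submonoid of an algebraic group is a subgroup. Hence $\mathcal V=GL_d(\mathbb C)$.

The product map is thus dominant, so some $d^2\times d^2$ minor of its Jacobian is a nonzero polynomial. That minor is nonzero at almost every real point. ∎

**Proof of Theorem 4.** (i) Here $A_t=D(x_t)W$ with $D(x)=\operatorname{diag}(1-x_i^2)$, and $A_t,B_t$ are bounded. Gaussians with fixed covariance and bounded means have a common minorant. Together with the assumptions on $w_t$, this gives Doeblin's condition and Assumption 1(a). The law $\pi$ is equivalent to $\mathfrak m$, the product of Lebesgue measure on the cube and counting measure.

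Take a subgroup as in Lemma 4. Its Lie algebra contains the diagonal matrices and $We_1e_1^TW^{-1}$, which has no zero entry. It is also invariant under conjugation by invertible diagonal matrices, so it contains every $e_ie_k^T$. Lemma 4 therefore applies.

Applying the lemma with $z_m$ held fixed shows that $(z_m,\Pi_m)$ is absolutely continuous for all large $m$. Its law is the image of $P(z_0,\cdot)$ under a fixed Markov kernel. Gaussians with fixed covariance and bounded means are totally bounded in total variation, so Assumption 1(c) holds.

Multiplication by $d\pi/d\mathfrak m$ identifies $\mathcal B$ isometrically with the same space built on $\mathfrak m$, which does not depend on $\theta$. Let $p_\gamma$ be the transition density for weights $\gamma W$. In this space,
$$
(Q_1f)(z',\lambda)=\gamma\int p_\gamma(z,z')f^{[1]}(z,W^TD(x')\lambda)\,\mathfrak m(dz).
$$
A Gaussian density is an entire $L^1$-valued function of its mean. So this operator is entire in $\gamma$, and it vanishes at $\gamma=0$. Its $m$th power is compact for $\gamma>0$, and hence for all $\gamma$ by the identity theorem modulo compact operators. The analytic Fredholm theorem proves (i).

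(ii) The series $V=\sum_{n\ge0}(P^n\ell-L)$ is bounded. Gaussian smoothing makes $V=\ell-L+PV$ continuously differentiable in $x$, so Proposition 3 applies. By compactness, it remains to show that the assumptions and constants of Theorem 3 hold uniformly near each regular $\theta_0$.

*Stability.* Doeblin's condition is locally uniform in $\theta$. The inequality $\sup_z\mathbb E_z\|\Pi_n\|^\alpha<1$ persists near $\theta_0$ by continuity. Hence $\chi<0$ nearby, and Lemma 1 and the bounds on $R_{k,s}$ are locally uniform.

*Continuity.* The law of $(z_1,\dots,z_m)$ is continuous in $(\theta,z_0)$ in total variation. The polynomial map from the path to $(x_m,\Pi_m)$ has coefficients continuous in $\theta$, and it is a submersion almost everywhere at $\theta_0$. Near a point of submersion, complete it to a diffeomorphism by adding coordinates. A change of variables shows that the image of a continuous density supported there is $L^1$-continuous in $\theta$. Such densities span a dense subspace of $L^1$.

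So the law of $(z_m,\Pi_m)$ is continuous at $\theta_0$ in total variation, uniformly in $z_0$. By (6), $T_s$ is norm-continuous at $\theta_0$, uniformly on strips. The same holds for $Q_s^{m+1}$.

*No resonance near $1$.* Suppose there were unit odd vectors $f_n=Q_{s_n}f_n$ at parameters $\theta_n\to\theta_0$, with $s_n\to1$. Compactness of $T_1$ and norm continuity would give a convergent subsequence. Its limit $f\ne0$ would satisfy $Q_1^mf=Q_1^{m+1}f=f$ at $\theta_0$. Then $Q_1f=f$, a contradiction. This also completes the proof that the regular set is open.

*Poles and remainder.* Choose a noninteger $\sigma_1>K+1$ such that, at $\theta_0$, $(I-T_s)^{-1}$ has no pole on the lines $\sigma=\sigma_1-i>0$, $i=0,1,\dots$. For nearby $\theta$, the inverse is uniformly bounded on these lines. By (9), the remainder in (4) is then uniform.

The poles of the inverse with $\sigma\le\sigma_1$ lie in small discs around those for $\theta_0$. In each disc, write $T_s=F_0+E_s$, where $F_0$ is fixed and of finite rank and $\|E_s\|\le1/2$. Then
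$$
I-T_s=\big(I-F_0(I-E_s)^{-1}\big)(I-E_s).
$$
By Cramer's rule, the total pole order in the disc is at most the number of zeros of the determinant of the first factor on the range of $F_0$. By Rouché's theorem, this number is bounded for $\theta$ near $\theta_0$. By (9), so is the number $r_0$ of terms in (4).

The exponents in (4) therefore lie in a fixed compact set that excludes $1$, and $r_0$ and the remainder are uniformly bounded. Together with (2), this is all that the proof of Theorem 3 uses.

(iii) The operator $P_\theta$ on bounded functions is smooth in $\theta$ and has $1$ as a simple isolated eigenvalue. So $L$ is smooth and $L_1$ exists.

Let $\theta_{k+1}=\operatorname{Proj}_\Theta(\theta_k-\hat g_k/L_1)$, where $\hat g_k$ comes from a fresh trajectory of length $N$. Put $\Delta_k=\theta_{k+1}-\theta_k$ and $e_k=\hat g_k-\nabla L(\theta_k)$. The projection inequality gives $\langle\hat g_k,\Delta_k\rangle\le-L_1|\Delta_k|^2$, and hence
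$$
L(\theta_{k+1})\le L(\theta_k)-\tfrac14L_1|\Delta_k|^2+|e_k|^2/L_1 .
$$
Since the projection is nonexpansive,
$$
L_1\big|\theta_k-\operatorname{Proj}_\Theta(\theta_k-\nabla L(\theta_k)/L_1)\big|\le L_1|\Delta_k|+|e_k|.
$$
For $\hat\theta$ drawn uniformly from the first $n$ iterates, the quantity in (iii) is therefore $O(1/n+N^{-1+\delta})$. Take $n$ of order $\epsilon^{-2}$ and $N$ of order $\epsilon^{-2/(1-\delta)}$, with $\delta$ small enough. ∎

**Proof of Theorem 5.** Assumption 1(a) follows from the moment conditions. For Assumption 1(c), apply Lemma 4 with $W=I$ and $D=I-\frac\eta b\sum_ia_ia_i^T$. The set $\mathcal D$ contains $I+tuu^T$ for every $u\in\mathbb S$ and $t\ne-1$. The Lie algebra of any closed subgroup containing $\mathcal D$ thus contains all symmetric matrices and their commutators. These span all matrices, as required.

Equation (3) reads $\mathbb E[aa^T]j=\mathbb E[ya]$, so $j$ is the minimizer. The excess risk is quadratic in the estimation error, and Theorem 3 gives the bound. If $d=1$, Assumption 2 holds because $\mathbb EA_1=1-\eta\mathbb Ea^2\ne1$.

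Finally, let $a\sim\mathcal N(0,\Sigma)$. Write $A_1=I-b^{-1}\sum_iv_iv_i^T$ with $v_i\sim\mathcal N(0,\eta\Sigma)$. The density of $(v_i)$ is analytic on $\operatorname{Re}\eta>0$ as an element of $L^1((1+|v|^2)\,dv)$, so $Q_1$ is analytic there. Its $m$th power is compact for real $\eta>0$, and hence on the whole half-plane. For small $\eta>0$,
$$
\|Q_1\|^2\le\sup_{\lambda\in\mathbb S}\mathbb E|A_1\lambda|^2\le1-2\eta\lambda_{\min}(\Sigma)+O(\eta^2)<1 .
$$
By the analytic Fredholm theorem, $1$ is a resonance only for a discrete set of step sizes. ∎
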